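\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\reals{\mathbb{R}}
\def\B{{\cal B}}
\def\F{{\cal F}}
\def\H{{\cal H}}
\def\Z{{\cal Z}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{State augmentation and dimensionality of hazard-decision reformulations in convex stochastic control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A period of a convex stochastic control problem with $N$ state variables and $M$ here-and-now controls can be put in hazard-decision form by appending the controls to the state. This paper asks whether a smaller state suffices when the reformulation may use any number of stages, any filtration and any convex costs. We show on an explicit linear example that every exact reformulation has dimension at least $N+M$. Approximate reformulations behave differently. About half of the controls can be left out of the state at the price of an error of order $1/S$, where $S$ is the number of stages, and this order is optimal. In dimensions up to $(N+M)/300$, the error is bounded away from zero uniformly in $S$. In particular, no fixed hazard-decision dimension is enough to approximate all decision-hazard-decision problems with a scalar state.
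\end{abstract}

\noindent\textbf{Keywords.} Stochastic optimal control, dynamic programming, convexity, state augmentation

\medskip
\noindent\textbf{AMS subject classification codes.} 90C39, 90C15, 93E20

\section{Introduction}

Let $\xi$ be a finitely supported random variable and let $K(\cdot,\cdot,\cdot,\xi)$ be a lower bounded closed convex function on $\reals^N\times\reals^M\times\reals^N$, where $N,M\ge1$. Consider the Bellman operator
\begin{equation}\label{B}
(\B J)(x):=\inf_{u\in\reals^M}E\Big[\inf_{y\in\reals^N}\{K(x,u,y,\xi)+J(y)\}\Big].
\end{equation}
It describes one period of a control problem in the {\em decision-hazard-decision} format. The here-and-now control $u$ is fixed before $\xi$ is seen, and the next state $y$ is chosen afterwards. System equations, constraints and wait-and-see controls are absorbed in $K$, and $J$ is the cost-to-go of the later periods.

The format is due to Carpentier et al.\ \cite{ccdmt}, and its convex theory was developed by Pennanen and Perkki\"o \cite{pp}. Its attraction is that $\B J$ is a function of $N$ variables, however large $M$ is. In the energy model of \cite{mp}, for instance, the state is the level of one storage while $u$ schedules a fleet of thermal units. The usual way to reach the {\em hazard-decision} format, where every decision follows the observation of its stage, is to carry $u$ in the state; see \cite{svlv,dow} and \cite[Remark~5]{pp}. This raises the dimension to $N+M$. The increase matters because general complexity bounds for stochastic dual dynamic programming are exponential in the dimension of the state; see \cite{lan,zs}.

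These works compare \eqref{B} with one particular reformulation, and there are many others. One could insert stages that reveal $\xi$ gradually or through noisy signals, postpone parts of $u$, store combinations of the controls, and use convex penalties to discourage anticipation. Is the augmented state really needed? We are not aware of earlier work on this question. This paper shows that
\begin{enumerate}
\item exact reformulations need dimension $N+M$ in the worst case;
\item on the same example, dimension $N+\lfloor M/2\rfloor+1$ suffices up to an error inversely proportional to the number of stages, and no faster decay is possible in any dimension below $N+M$;
\item no number of stages makes the error small in dimensions up to $(N+M)/300$.
\end{enumerate}

The closest results that we know concern deterministic decompositions. The minimal dimensions in tree realizations of linear codes were studied in \cite{for,kas}, and limits of formulations of small treewidth for $0/1$ sets in \cite{fmp}. For reformulations that merely partition the scenarios and store some of the controls, the first statement above amounts to the familiar treewidth of a complete graph. The second statement shows that such reasoning is not stable under approximation. Its construction adapts the idea of tail-biting trellises \cite{cfv}, which save state variables by closing the time axis into a circle.

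Section~\ref{sec:main} defines reformulations and states the three theorems. Section~\ref{sec:rec} extracts linear constraints from an arbitrary convex reformulation, and Section~\ref{sec:low} constructs a function on matrices of low rank that is needed for the third theorem. The proofs are completed in Section~\ref{sec:proofs}.

\section{Hazard-decision reformulations}\label{sec:main}

We describe reformulations in the Lagrangian format of \cite[Section~3]{pp}. A {\em scheme} with $S\ge1$ stages and dimension $d\ge N$ consists of
\begin{itemize}
\item a probability space $(\Omega,\F,P)$ with a filtration $(\F_s)_{s=0}^S$, $\F_0=\{\emptyset,\Omega\}$;
\item $\F_s$-measurable convex normal integrands $k_s$ on $\reals^{d_{s-1}}\times\reals^{d_s}$, $s=1,\dots,S$, each bounded below by an integrable random variable, where $d_0=d_S=N$ and $d_s\le d$.
\end{itemize}
We identify the scheme with the operator
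\begin{equation}\label{H}
(\H J)(x):=\inf\Big\{E\Big[\sum_{s=1}^Sk_s(z_{s-1},z_s)+J(z_S)\Big]\ \Big|\ z\text{ adapted},\ z_0=x\Big\}.
\end{equation}
Wait-and-see controls of any dimension can be absorbed in $k_s$. The probability space need not be related to $\xi$, and the exogenous randomness is not counted in $d$. State augmentation is a scheme with $S=2$, $d=N+M$ and $\H=\B$.

A reformulation of a period has to work whatever the later periods are, so it may not depend on $J$. Accordingly, its {\em error} is
\[
\err(\H):=\sup_{x,J}|(\H J)(x)-(\B J)(x)|,
\]
where $x$ ranges over $[-1,1]^N$ and $J$ over the deterministic, lower bounded, convex and $1$-Lipschitz functions on $\reals^N$.

Both lower bounds concern the following example. Let $n:=N+M$ and $m:=n(n+1)/2$. Let $b_1,\dots,b_m$ enumerate the vectors $(e_j+e_k)/2\in\reals^n$, $1\le j\le k\le n$, and set $b_{2m+1-p}:=b_p$. With $\xi$ uniformly distributed on $\{1,\dots,2m\}$, let
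\begin{equation}\label{ex}
(\B J)(x)=\inf_{u\in[-1,1]^M}E\,J\big(4\xi+b_\xi\cdot(x,u),0,\dots,0\big).
\end{equation}
Thus there are no running costs, and the next state is an additive noise plus the average of two randomly chosen coordinates of $(x,u)$.

\begin{theorem}[Exact reformulations]\label{thm:exact}
Let $\B$ be given by \eqref{ex}. Every scheme with $S$ stages and dimension $d<N+M$ satisfies
\[
\err(\H)\ge\frac1{400\,n^7S}.
\]
In particular, the least dimension of a scheme with zero error is $N+M$.
\end{theorem}

The dependence on $S$ cannot be removed. The next result applies to any period in which each scenario involves only a few of the here-and-now controls.

\begin{theorem}[Cyclic reformulation]\label{thm:cyc}
Assume that $K(x,u,y,i)$ equals $K_i(x,u,y)$ for $u\in[-1,1]^M$ and $+\infty$ otherwise, where each $K_i$ is lower bounded, closed and convex and depends on at most $r\le M$ coordinates of $u$. For every integer $R\ge1$, there is a scheme with $RM+1$ stages and dimension
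\[
N+M-\lceil M/r\rceil+1
\]
such that $\H J\le\B J$ for all lower bounded closed convex $J$. Moreover,
\[
(\B J)(x)\le(\H J)(x)+2\Lambda/R
\]
whenever the functions $Q_i(x,u):=\inf_y\{K_i(x,u,y)+J(y)\}$ are finite and $\Lambda$-Lipschitz in $u\in[-1,1]^M$ with respect to the maximum norm.
\end{theorem}

The third theorem limits what can be gained in this way.

\begin{theorem}[Approximate reformulations]\label{thm:approx}
Let $\B$ be given by \eqref{ex}. Every scheme of dimension $d\le(N+M)/300$ satisfies
\[
\err(\H)\ge\frac1{400\,n^7},
\]
regardless of its number of stages.
\end{theorem}

In \eqref{ex}, Theorem~\ref{thm:cyc} applies with $r=\min\{2,M\}$ and $\Lambda=1$. Taking $R=\lfloor(S-1)/M\rfloor\ge S/(2M)$ and adding idle stages, we get the following summary.

\begin{corollary}\label{cor}
For \eqref{ex}, let $e(d,S)$ be the infimum of the errors of schemes with dimension $d\ge N$ and $S>M$ stages. Then
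\begin{align*}
e(d,S)&=0&&\text{if }d\ge N+M,\\
(400n^7S)^{-1}\le e(d,S)&\le4M/S&&\text{if }N+\lfloor M/2\rfloor+1\le d<N+M,\\
e(d,S)&\ge(400n^7)^{-1}&&\text{if }d\le(N+M)/300.
\end{align*}
\end{corollary}

For $N=1$, the dimension needed for arbitrarily accurate reformulations is therefore of order $M$, while \eqref{B} has a scalar state. We have determined it only up to a constant factor. In particular, we do not know whether some other period needs the full dimension $N+M$ even in the limit $S\to\infty$.

\begin{remark}
There is no analogous lower bound for the decision-hazard format when $\xi$ is finitely supported and the number of controls is unrestricted. One can append to $u$ a planned value of $y$ for each scenario, which leaves the state unchanged.
\end{remark}

\section{Recombination of policies in problems of Lagrange}\label{sec:rec}

In this section, $\B$ is given by \eqref{ex}. A scheme need not have linear policies, or any random variable that represents $\xi$. The following lemma recovers both in approximate form. It rests on the fact that two policies can be spliced when they reach the same state. Its constants do not depend on $S$.

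\begin{lemma}[Recombination]\label{lem:rec}
Let $\H$ be a scheme with $S$ stages and dimension $d$, let $\varepsilon>\err(\H)$ and put $\eta:=m\varepsilon$. There exist an $\F_S$-measurable $\iota\in\{1,\dots,2m\}$ and adapted $d\times n$ matrices $X_0,\dots,X_{S-1}$ with the following properties.
\begin{enumerate}
\item[(a)] $P(\iota=p)\ge1/(4m)-2\eta$ for every $p$.
\item[(b)] If $c\in[-1,1]^{2m}$ satisfies $\sum_pc_pb_p=0$ and $(w_s)_{s=0}^S$ is an adapted process in $[-1,1]^n$ with $X_sw_{s+1}=X_sw_s$ for $s<S$, then
\[
|E[c_\iota\,b_\iota\cdot w_S]|\le24n\eta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Multiplying the integrands $k_s$ by $m$ replaces $\H$ by $J\mapsto m\H(J/m)$, and $\B$ is positively homogeneous. We may thus assume that $|\H J-\B J|<\eta$ on $[-1,1]^N$ for all lower bounded convex $m$-Lipschitz $J$. We pad the states with zeros so that they lie in $\reals^d$. A {\em policy} is an adapted $z$ such that $z_0\in[-1,1]^N$, the cost $C(z):=E\sum_sk_s(z_{s-1},z_s)$ is finite, and the first coordinate $y$ of $z_S$ is integrable. The symbol $\avg$ denotes the arithmetic mean.

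\smallskip\noindent{\em Step 1: test functions.} All test functions will depend on $y$ only. The points $4p+2$, $p=1,\dots,2m-1$, divide $\reals$ into closed intervals $I_1,\dots,I_{2m}$ with $[4p-2,4p+2]\subseteq I_p$. The function
\[
J_0(y):=\frac12\sum_{p=1}^{2m-1}|y-4p-2|
\]
has slope $g_p=p-m-\frac12$ on $I_p$. Since $g_{2m+1-p}=-g_p$, we have $\sum_pg_pb_p=0$. Let $\kappa:=\avg_pJ_0(4p)$.

Call $\phi:\reals\to\reals$ {\em admissible} if it is $1$-Lipschitz and convex on each $I_p$. Such functions form a convex set. For admissible $\phi$, the function $J_\phi:=J_0+\phi/2$ is convex, $m$-Lipschitz and coercive, so only policies matter in the infimum defining $\H J_\phi$. If $\phi$ has constant slope $c_p$ on each $I_p$ and $\sum_pc_pb_p=0$, then the expectation in \eqref{ex} does not depend on $(x,u)\in[-1,1]^n$. For such $\phi$, every policy satisfies
\begin{equation}\label{low}
C(z)+EJ_\phi(y)\ge\kappa+\tfrac12\avg_p\phi(4p)-\eta.
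\end{equation}

\smallskip\noindent{\em Step 2: reference policies.} Let $\alpha=(x^\alpha,u^\alpha)$ range over the $2n$ vectors $\pm e_j\in\reals^n$, and put $y^\alpha_p:=4p+b_p\cdot\alpha\in[4p-1,4p+1]$. Define
\[
\phi^\alpha(y):=\max\Big\{\frac{y-y^\alpha_p}{4p+2-y^\alpha_p},\frac{y^\alpha_p-y}{y^\alpha_p-4p+2}\Big\}\quad\text{for }y\in I_p,
\]
and $h_p(y):=(2-|y-4p|)1_{I_p}(y)$. The functions $\phi^\alpha$ and $-h_p$ are admissible. We claim that there is a policy $z^\alpha$ with $z^\alpha_0=x^\alpha$, whose terminal coordinate $y^\alpha$ satisfies
\begin{equation}\label{up}
C(z^\alpha)+EJ_\phi(y^\alpha)\le\kappa+\tfrac12\avg_p\phi(y^\alpha_p)+\eta
\end{equation}
simultaneously for $\phi\in\{0,\phi^\alpha,-h_1,\dots,-h_{2m}\}$.

Indeed, these are finitely many convex inequalities on the convex set of policies starting at $x^\alpha$. If they had no common solution, then by finite-dimensional separation some convex combination of them would have no strict solution. Such a combination is \eqref{up} for an admissible $\phi$. It does have a strict solution, because $u^\alpha$ is feasible in \eqref{ex} and so
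\[
(\H J_\phi)(x^\alpha)<(\B J_\phi)(x^\alpha)+\eta\le\kappa+\tfrac12\avg_p\phi(y^\alpha_p)+\eta.
\]

\smallskip\noindent{\em Step 3: a common scenario.} Let $\bar z:=\avg_\alpha z^\alpha$ and $\bar y:=\avg_\alpha y^\alpha$, and let $\iota$ be the least $p$ with $\bar y\in I_p$. Average \eqref{up} with $\phi=-h_p$ over $\alpha$, use convexity, and subtract \eqref{low} for $\bar z$ and $\phi=0$. Since $h_p(y^\alpha_p)\ge1$, this gives $Eh_p(\bar y)/2\ge1/(4m)-2\eta$. As $h_p(\bar y)/2\le1_{\{\iota=p\}}$, we obtain (a).

In the same way, \eqref{up} and \eqref{low} give
\[
E\phi^\alpha(y^\alpha)\le4\eta,\qquad E\big[\avg_\alpha J_0(y^\alpha)-J_0(\bar y)\big]\le2\eta.
\]
If $\ell_p$ is the affine function that agrees with $J_0$ on $I_p$, then $J_0-\ell_p\ge\dist(\cdot,I_p)$. The second inequality therefore implies $\avg_\alpha E\dist(y^\alpha,I_\iota)\le2\eta$. We have $|y-y^\alpha_p|\le3\phi^\alpha(y)$ on $I_p$. Projecting on $I_p$, we get $|y-y^\alpha_p|\le3\phi^\alpha(y)+4\dist(y,I_p)$ for all $y$. Hence
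\begin{equation}\label{res}
\avg_\alpha E|y^\alpha-y^\alpha_\iota|\le20\eta.
\end{equation}

\smallskip\noindent{\em Step 4: splicing.} Let the $j$th column of $X_s$ be $(z_s^{e_j}-z_s^{-e_j})/2$, and let $c$ and $w$ be as in (b). The weights $\mu^{\pm,\alpha}_s:=(1\pm\alpha\cdot w_s)/(2n)$ are nonnegative and sum to one over $\alpha$. Define
\[
z^\pm_s:=\sum_\alpha\mu^{\pm,\alpha}_sz^\alpha_s.
\]
For $s<S$, this equals $\bar z_s\pm X_sw_s/n$, so the assumption on $w$ gives
\[
z^\pm_{s-1}=\sum_\alpha\mu_s^{\pm,\alpha}z^\alpha_{s-1},\qquad s=1,\dots,S.
\]
Both arguments of $k_s(z^\pm_{s-1},z^\pm_s)$ are thus combinations with the same weights. By convexity and $\mu^{+,\alpha}_s+\mu^{-,\alpha}_s=1/n$, the processes $z^\pm$ are policies and
\[
C(z^+)+C(z^-)+E[J_0(y^+)+J_0(y^-)]\le2\avg_\alpha\big[C(z^\alpha)+EJ_0(y^\alpha)\big]\le2\kappa+2\eta.
\]
Let $\phi$ be a continuous function with slope $c_p$ on each $I_p$. Adding \eqref{low} for $(z^+,\phi)$ and $(z^-,-\phi)$, we find that
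\[
\tfrac12E[\phi(y^+)-\phi(y^-)]\ge-4\eta.
\]
Put $t:=b_\iota\cdot w_S/n\in[-1,1]$. Then $\sum_\alpha\mu_S^{\pm,\alpha}y^\alpha_\iota=4\iota\pm t$, so
\[
\tfrac12[\phi(y^+)-\phi(y^-)]\le c_\iota t+\avg_\alpha|y^\alpha-y^\alpha_\iota|.
\]
By \eqref{res}, $E[c_\iota t]\ge-24\eta$. Replacing $c$ by $-c$ completes the proof of (b).
\end{proof}

We will use the lemma in matrix form. Let $\Z$ be the space of matrices $Z$ with one row $Z_{jk}\in\reals^n$ for each unordered pair of distinct indices $j,k\in\{1,\dots,n\}$. We write $\langle\cdot,\cdot\rangle$, $|\cdot|_1$ and $|\cdot|_\infty$ for the entrywise inner product and norms. Let
\[
c^{jk}_p:=\begin{cases}1&\text{if }b_p\in\{e_j,e_k\},\\-2&\text{if }b_p=(e_j+e_k)/2,\\0&\text{otherwise},\end{cases}
\]
and let $G_p\in\Z$ be the rank-one matrix with rows $c_p^{jk}b_p$. Since $\sum_pc^{jk}_pb_p=0$, part (b) applies to each row with $c=c^{jk}/2$. It follows that
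\begin{equation}\label{key}
|E\langle W_S,G_\iota\rangle|\le\delta:=24n^2(n-1)\eta
\end{equation}
for every adapted $\Z$-valued process $W$ such that
\begin{equation}\label{legal}
|W_s|_\infty\le1\quad(s\le S),\qquad X_sW_{s+1}^\top=X_sW_s^\top\quad(s<S).
\end{equation}
Each vector occurs twice in the list $b_1,\dots,b_{2m}$, so part (a) gives
\begin{equation}\label{prob}
P(b_\iota=e_j)\ge1/(2m)-4\eta,\qquad j=1,\dots,n.
\end{equation}

\section{Sublinearity on matrices of low rank}\label{sec:low}

The matrices $G_p$ sum to zero, so no sublinear function on $\Z$ is negative on average over them. This section shows that the obstruction disappears when sublinearity is required only among matrices of low rank. Such a function plays the role that rank-one convex functions play in the study of laminates; compare \cite{sve}.

\begin{lemma}[Low-rank sublinearity]\label{lem:phi}
Let $1\le d\le n/300$ and $L:=26n$. There is a positively homogeneous real function $\Phi$ on $\Z_d:=\{Z\in\Z\mid\operatorname{rank}Z\le d\}$ such that
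\begin{enumerate}
\item[(a)] $\Phi(Z+Z')\le\Phi(Z)+\Phi(Z')$ whenever $Z,Z',Z+Z'\in\Z_d$;
\item[(b)] $|\Phi(Z)-\Phi(Z')|\le L|Z-Z'|_1$ for all $Z,Z'\in\Z_d$;
\item[(c)] $\Phi(G_p)\le-1$ if $b_p\in\{e_1,\dots,e_n\}$, and $\Phi(G_p)=0$ otherwise.
\end{enumerate}
\end{lemma}

We will construct $n$ sublinear functions on all of $\Z$ and show that more than two thirds of them coincide at any given point of $\Z_d$. Any three points of $\Z_d$ then share one of these functions.

The construction uses a standard estimate for the nuclear norm $\|\cdot\|_*$ from the theory of matrix completion; see \cite{cr,cspw}. Let $e$ and $f$ be unit vectors, and let $\mu$ and $\mu'$ be the squared lengths of their projections on the column space and the row space of a matrix $A$, respectively. Then
\begin{equation}\label{kink}
\|A+tef^\top\|_*\ge\|A\|_*+\big(1-\tfrac32(\mu+\mu')\big)|t|\qquad\forall t\in\reals.
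\end{equation}
To see this, let $A=U_1\Sigma U_2^\top$ be a compact singular value decomposition. Let $\hat e$ and $\hat f$ be the normalized components of $e$ and $f$ orthogonal to the two spaces, or zero if the component vanishes. The matrix $U_1U_2^\top+\operatorname{sign}(t)\hat e\hat f^\top$ has operator norm at most one. Pairing it with $A+tef^\top$ gives \eqref{kink}, because $\sqrt{(1-\mu)(1-\mu')}\ge1-\mu-\mu'$ and $\sqrt{\mu\mu'}\le(\mu+\mu')/2$.

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
{\em Step 1: a seminorm.} For $\lambda\in\reals^n$, let $D(\lambda)\in\Z$ have rows $\lambda_je_j+\lambda_ke_k$. If $b_p=e_j$, then $G_p=D(e_j)$. If $b_p=(e_j+e_k)/2$ with $j\ne k$, then the only nonzero row of $G_p$ is $(G_p)_{jk}=-(e_j+e_k)$.

Let $q:=\lfloor(n+2)/4\rfloor$, so that $4q-2\le n$ and $q\ge(n-1)/4$. Let $\sigma$ be a uniformly random permutation of $\{1,\dots,n\}$, and define
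\[
\pi_a:=\{\sigma(2a-1),\sigma(2a)\},\qquad f_a:=e_{\sigma(2a-1)}-e_{\sigma(2a)},\qquad a=1,\dots,2q-1.
\]
For $Z\in\Z$, let $Z^\sigma$ be the $q\times q$ matrix with entries
\[
Z_{\pi_a}\cdot f_{a'},\qquad 1\le a\le q,\quad q\le a'\le2q-1.
\]
We call the entry $a=a'=q$ its corner. The pairs $\pi_a$ are disjoint, so $D(\lambda)^\sigma$ vanishes outside the corner, where it equals $\lambda\cdot f_q$. Similarly, $G_p^\sigma=0$ when $b_p$ is not a coordinate vector. Define the seminorms
\[
\Psi_{jk}(Z):=E\big[\|Z^\sigma\|_*\ \big|\ \pi_q=\{j,k\}\big],\qquad\Psi:=\sum_{j<k}\Psi_{jk}.
\]
Then $\Psi(D(\lambda))=\sum_{j<k}|\lambda_j-\lambda_k|$. Also $\|Z^\sigma\|_*\le\sum_{a\le q}|Z_{\pi_a}|_1$, which gives $\Psi(Z)\le q|Z|_1$.

\smallskip\noindent{\em Step 2: sublinear functions.} For $l=1,\dots,n$, let
\begin{equation}\label{phil}
\Phi_l(Z):=\inf_{\lambda\in\reals^n}\Big\{100\Psi(Z-D(\lambda))-\sum_{j=1}^n(\lambda_j-\lambda_l)\Big\}.
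\end{equation}
The expression in braces is jointly sublinear in $(Z,\lambda)$ and at least $-100\Psi(Z)$. Thus $\Phi_l$ is finite and sublinear, and
\[
|\Phi_l(Z)-\Phi_l(Z')|\le100\Psi(Z-Z')\le L|Z-Z'|_1,
\]
where we used $n\ge300$. The choice $\lambda=e_j$ shows that $\Phi_l(D(e_j))\le-1$ for $j\ne l$. If $b_p$ is not a coordinate vector, then $\Psi(G_p)=0$ and so $\Phi_l(G_p)=0$.

\smallskip\noindent{\em Step 3: good indices.} Fix $Z\in\Z_d$. Let $\mu$ and $\mu'$ be the quantities in \eqref{kink} for $A=Z^\sigma$, with $ef^\top$ the unit matrix at the corner.

The column space of $Z^\sigma$ is contained in that of the $q\times n$ matrix with rows $Z_{\pi_1},\dots,Z_{\pi_q}$. The orthogonal projection on the latter space has trace at most $d$, and its $q$ diagonal entries have the same distribution because the rows are exchangeable. Hence $E\mu\le d/q$. The same argument with the columns $Zf_q,\dots,Zf_{2q-1}$ gives $E\mu'\le d/q$. The numbers
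\[
\rho_{jk}:=\tfrac32E[\mu+\mu'\mid\pi_q=\{j,k\}]
\]
therefore satisfy $\sum_{j<k}\rho_{jk}\le\binom n2\,3d/q\le6dn$. Call $j$ {\em good for $Z$} if $\sum_{k\ne j}\rho_{jk}\le n/4$, and let $V$ be the set of good indices. The number $\beta$ of remaining indices satisfies
\[
\beta\le48d\le0.16n.
\]
By Step 1, $\Psi_{jk}(Z-D(\lambda))=\psi_{jk}(\lambda_j-\lambda_k)$ for a $1$-Lipschitz function $\psi_{jk}$. By \eqref{kink},
\[
\psi_{jk}(t)\ge\psi_{jk}(0)+(1-\rho_{jk})|t|.
\]

\smallskip\noindent{\em Step 4: agreement.} Given $\lambda\in\reals^n$, let $t$ be a median of $(\lambda_j)_{j\in V}$ and put $\Delta:=\sum_{j\in V}|\lambda_j-t|$. Let $\lambda'$ equal $t$ on $V$ and $\lambda$ elsewhere. Summing over unordered pairs in $V$, we have
\[
\sum_{\{j,k\}\subset V}|\lambda_j-\lambda_k|\ge\frac{n-\beta}2\Delta,\qquad\sum_{\{j,k\}\subset V}\rho_{jk}|\lambda_j-\lambda_k|\le\frac n4\Delta.
\]
The first inequality holds because the median minimizes the sum of distances, and the second follows from the triangle inequality and the definition of $V$. In passing from $\lambda$ to $\lambda'$, the pairs with exactly one index in $V$ change $\Psi(Z-D(\cdot))$ by at most $\beta\Delta$ in total. Consequently,
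\[
\Psi(Z-D(\lambda))-\Psi(Z-D(\lambda'))\ge\Big(\frac n4-\frac{3\beta}2\Big)\Delta\ge\frac{n\Delta}{100}.
\]
If $l\in V$, the linear term in \eqref{phil} changes in absolute value by
\[
\Big|\sum_{j\in V}(\lambda_j-t)-n(\lambda_l-t)\Big|\le n\Delta.
\]
For $l\in V$, the infimum in \eqref{phil} can thus be restricted to those $\lambda$ that are constant on $V$. For such $\lambda$, the expression in braces is the same for all $l\in V$. Hence the numbers $\Phi_l(Z)$, $l\in V$, coincide, and we define $\Phi(Z)$ as their common value.

Since $3\cdot0.16<1$, any three matrices in $\Z_d$ have a common good index. Positive homogeneity, (a) and (b) are therefore inherited from the functions $\Phi_l$. Property (c) follows from Step 2, using a good index $l\ne j$ when $b_p=e_j$.
\end{proof}

\section{Proofs of Theorems \ref{thm:exact}, \ref{thm:cyc} and \ref{thm:approx}}\label{sec:proofs}

In the proofs of the two lower bounds, we may assume that $\err(\H)<\infty$. We fix $\varepsilon>\err(\H)$ and use the notation of Section~\ref{sec:rec}.

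\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Since $d<n$, there are $\F_s$-measurable unit vectors $v_s$ with $X_sv_s=0$, $s=0,\dots,S-1$. Let $Z_s:=E[G_\iota\mid\F_s]$. Fix $s<S$ and let $\varsigma$ be the vector of signs of $Z_{s+1}v_s$. The process that is zero up to time $s$ and equals $\varsigma v_s^\top$ afterwards satisfies \eqref{legal}. By \eqref{key} and Jensen's inequality,
\begin{equation}\label{ker}
E|Z_sv_s|_1\le E|Z_{s+1}v_s|_1\le\delta.
\end{equation}

For the moment, fix $s$ and write $\lambda_j:=P(b_\iota=e_j\mid\F_s)$ and $\lambda_{jk}:=P(b_\iota=(e_j+e_k)/2\mid\F_s)$. For a unit vector $v=(v^1,\dots,v^n)$, define
\[
a_s(v):=\sum_j\lambda_j(v^j)^2.
\]
We have $(Z_sv)_{jk}=\lambda_jv^j+\lambda_kv^k-\lambda_{jk}(v^j+v^k)$. For unit vectors $v$ and $w$, this gives
\[
(\lambda_j-\lambda_k)(v^jw^k-v^kw^j)=(Z_sv)_{jk}(w^j+w^k)-(Z_sw)_{jk}(v^j+v^k).
\]
On the other hand,
\[
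a_s(v)-a_s(w)=\sum_{j<k}(\lambda_j-\lambda_k)(v^jw^k-v^kw^j)(v^jw^k+v^kw^j).
\]
Since $|v^jw^k+v^kw^j|\le1$, the two identities imply
\begin{equation}\label{switch}
|a_s(v)-a_s(w)|\le2|Z_sv|_1+2|Z_sw|_1.
\end{equation}

The conditional probabilities are martingales and $v_s$ is $\F_s$-measurable, so $Ea_s(v_s)=Ea_{s+1}(v_s)$. By \eqref{ker} and \eqref{switch},
\[
Ea_s(v_{s-1})\le Ea_s(v_s)+4\delta,\qquad0<s<S.
\]
At the last stage, $a_S(v)$ equals $(v^j)^2$ if $b_\iota=e_j$, and it vanishes if $b_\iota$ is not a coordinate vector. In both cases $a_S(v)\le|Z_Sv|_1$, so $Ea_S(v_{S-1})\le\delta$. Together with \eqref{prob}, this yields
\[
\frac1{2m}-4\eta\le a_0(v_0)\le(4S-3)\delta.
\]
Thus $1/(2m)\le4S\delta\le96Sn^3m\varepsilon$. Since $m\le3n^2/4$, we get $\varepsilon\ge1/(108n^7S)$. Letting $\varepsilon$ decrease to $\err(\H)$ proves the bound, and state augmentation attains zero error in dimension $N+M$.
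\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cyc}]
Let $M':=M-\lceil M/r\rceil+1$ and read the indices of the controls modulo $M$. Among any $r$ points on a cycle of length $M$, some point is followed by the next one at distance at least $\lceil M/r\rceil$. Hence, for each scenario $i$, there is an $l(i)\in\{1,\dots,M\}$ such that $K_i$ depends on $u$ only through $u_{l(i)},\dots,u_{l(i)+M'-1}$. We regard $K_i$ and $Q_i$ as functions of this window.

Let $\nu$ be uniformly distributed on $\{0,\dots,R-1\}$ and independent of $\xi$. Put $\tau:=l(\xi)+M\nu$ and $S:=RM+1$, and let $\F_s$ be generated by $(\tau,\xi)1_{\{\tau<s\}}$ and $\{\tau<s\}$. The integrands are as follows.
\begin{itemize}
\item On $\{\tau\ge s\}$, the state is $z_s=(x,a_s,\dots,a_{s+M'-1})$ with $a_t\in[-1,1]$. The integrand $k_s$ is the indicator function of these bounds and of the requirement that $x$, and for $s>1$ also $a_s,\dots,a_{s+M'-2}$, be copied from $z_{s-1}$.
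\item On $\{\tau=s-1\}$, the new state is a vector $y\in\reals^N$, and $k_s$ equals $K_\xi$ evaluated at $z_{s-1}$ and $y$.
\item On $\{\tau<s-1\}$, the vector $y$ is copied at no cost.
\end{itemize}
Before the last stage, $y$ is padded with zeros. This is a scheme of dimension $N+M'$. Its use of a waiting state and an absorbing state is as in the treatment of random horizons in \cite{gui}.

No information is revealed on $\{\tau\ge s\}$, so the numbers $a_t$ are deterministic. Therefore $(\H J)(x)$ is the infimum, over $a\in[-1,1]^{RM+M'-1}$, of
\begin{equation}\label{cyc}
\sum_iP(\xi=i)\,\frac1R\sum_{\nu=0}^{R-1}Q_i\big(x,a_{l(i)+M\nu},\dots,a_{l(i)+M\nu+M'-1}\big).
\end{equation}
Restricting to $M$-periodic sequences gives $\H J\le\B J$.

For the other inequality, take any $a$ and let $\bar a_t:=R^{-1}\sum_{\nu=0}^{R-1}a_{t+M\nu}$ for $t\le M+M'-1$. By convexity of $Q_i$, the value \eqref{cyc} is at least
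\[
\sum_iP(\xi=i)\,Q_i\big(x,\bar a_{l(i)},\dots,\bar a_{l(i)+M'-1}\big).
\]
The averages are nearly periodic, since $|\bar a_{t+M}-\bar a_t|=|a_{t+RM}-a_t|/R\le2/R$. Each window above is thus within $2/R$ of the corresponding window of $u:=(\bar a_1,\dots,\bar a_M)$. It follows that \eqref{cyc} is at least $(\B J)(x)-2\Lambda/R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $\Phi$ and $L$ be as in Lemma~\ref{lem:phi}. For a $d\times n$ matrix $X$, let $\Z(X):=\{\Gamma X\mid\Gamma\in\reals^{\binom n2\times d}\}$. This is a linear subspace contained in $\Z_d$, so $\Phi$ is sublinear on it. Let $\cal A$ be the set of pairs $(W,X)$ such that
\[
|W|_\infty\le L\qquad\text{and}\qquad\langle W,Z\rangle\le\Phi(Z)\quad\forall Z\in\Z(X).
\]
By continuity of $\Phi$, the set $\cal A$ is closed, and it contains $(0,0)$.

We claim that, for each $(W,X)\in\cal A$ and each $d\times n$ matrix $X'$, there is a $W'$ with
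\begin{equation}\label{ext}
(W',X')\in{\cal A}\qquad\text{and}\qquad XW'^\top=XW^\top.
\end{equation}
Indeed, the function
\[
\Theta(Z):=\inf_{Z'\in\Z(X')}\{\Phi(Z')+L|Z-Z'|_1\}
\]
is finite and sublinear on $\Z$. It satisfies $\Theta\le L|\cdot|_1$ on $\Z$ and $\Theta\le\Phi$ on $\Z(X')$. By Lemma~\ref{lem:phi}(b), we also have $\Theta\ge\Phi\ge\langle W,\cdot\rangle$ on $\Z(X)$. The Hahn--Banach theorem extends $\langle W,\cdot\rangle$ from $\Z(X)$ to a linear minorant $\langle W',\cdot\rangle$ of $\Theta$, and this $W'$ satisfies \eqref{ext}. The solution mapping of \eqref{ext} has closed graph and nonempty compact values, so $W'$ can be chosen as a Borel function of $(W,X,X')$; see \cite[Chapter~14]{rw}.

Let $X_S$ be the $d\times n$ matrix whose first row is $b_\iota$ and whose other rows vanish. Starting from $(0,0)$, apply \eqref{ext} successively with $X'=X_0,X_1,\dots,X_S$. This produces an adapted process $W$ such that $(W_s,X_s)\in\cal A$ for all $s$ and $W/L$ satisfies \eqref{legal}. Since $G_\iota\in\Z(X_S)$, Lemma~\ref{lem:phi}(c), \eqref{key} and \eqref{prob} give
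\[
-L\delta\le E\langle W_S,G_\iota\rangle\le E\Phi(G_\iota)\le-n\Big(\frac1{2m}-4\eta\Big).
\]
Thus $1/(2m)\le4\eta+26\delta\le624n^3m\varepsilon$. As $n\ge300$, we have $m\le0.51n^2$, and hence $\varepsilon\ge1/(400n^7)$. Letting $\varepsilon$ decrease to $\err(\H)$ completes the proof.
\end{proof}

\end{document}
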